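# Critical limit points of the block nonlinear Gauss-Seidel method under partial quasiconvexity and general orderings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the block nonlinear Gauss-Seidel method for minimizing a continuously differentiable function $f$ over a product of closed convex sets. The blocks may be taken in any order in which each recurs infinitely often, and the subproblems may have several solutions. For bounded sequences we prove a criterion for limit points to be critical. It extends the two-block, $m$-block and proximal theorems of Grippo and Sciandrone and, in this differentiable setting, a theorem of Tseng. It implies that pseudoconvexity of $f$ can be replaced by quasiconvexity on an open convex set containing the feasible set, under every ordering. It also extends the two-block theorem to two groups of arbitrarily many blocks, when $f$ is quasiconvex in this sense in each group. For essentially cyclic orderings the criterion is exact: if a list of assumptions of the kinds considered does not meet it, then some quadratic problem satisfying the list produces noncritical limit points. Finally, if $f$ is quasiconvex on the whole space, has a Lipschitz gradient and is bounded below on the feasible set, the cyclic method produces an $\varepsilon$-critical partial update within $O(\varepsilon^{-2})$ sweeps, even if the iterates are unbounded.

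## 1. Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X=X_1\times\dots\times X_m, \tag{1}$$

where $m\ge2$, the function $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, and each $X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex. A step of the *block nonlinear Gauss-Seidel* (GS) *method* minimizes $f$ in one block, possibly with a proximal term, while the other blocks stay fixed. In the cyclic version the blocks are taken in the order $1,\dots,m$, and $x^k$ denotes the point reached after $k$ sweeps.

Powell [10] showed that with three blocks the method can stay away from all critical points. Grippo and Sciandrone [5] proved that every limit point of $\{x^k\}$ is critical in each of the following cases:

- $m=2$ (Proposition 4.1 of [5]);
- $f$ is strictly pseudoconvex in each of the first $m-2$ blocks (Proposition 5.2; strict quasiconvexity suffices in the journal version);
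- $f$ is pseudoconvex and the feasible level set is compact (Proposition 5.3, which extends Zadeh [13]);
- every step has a proximal term (Proposition 7.1).

The closest later result known to us is Theorem 4.1 of Tseng [12], which also covers certain nondifferentiable functions. It assumes a compact level set. For essentially cyclic orderings it requires pseudoconvexity in every pair of blocks. For the cyclic ordering it requires either pseudoconvexity in every pair among $m-1$ blocks, or uniqueness of the minimizer in $m-2$ blocks. Tseng also treats blockwise quasiconvex functions, but under a further condition that forces uniqueness. Uniqueness is likewise assumed in the extensions to upper-bound models [11, Theorem 2] and to nonconvex sets [9]. Arbitrary orderings are classical for uniformly convex functions [8].

In this paper we determine which combinations of such assumptions suffice. Call block $j$ *neutral* for a block $\ell\ne j$ if at least one of the following holds:

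- block $j$ has a proximal term, or its minimizer is always unique;
- the two blocks do not interact;
- $f$ is jointly quasiconvex in the two blocks, in the sense of Definition 2.1.

For bounded sequences generated by the cyclic method, our result states that the limit points of $\{x^k\}$ are critical provided that

$$\text{for each }\ell,\text{ either all blocks }j<\ell\text{ or all blocks }j>\ell\text{ are neutral for }\ell. \tag{2}$$

Conversely, if a list of assumptions of these kinds does not yield (2), then some problem satisfying the list has a noncritical limit point. This holds even if every subproblem met along the run is required to have a unique solution.

The main result, Proposition 4.2, is a version of (2) for arbitrary orderings, with no bound on the delay between updates. It contains the four cases above and the stationarity assertions of [12, Theorem 4.1] for Problem (1). It also gives the following conclusions for bounded sequences and arbitrary orderings:

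(i) if $f$ is quasiconvex on an open convex set containing $X$, or pseudoconvex on $X$, then every limit point is critical;

(ii) if this holds only in each set of $m-1$ blocks, then at least one limit point is critical;

(iii) if it holds in each of two complementary groups of blocks, which are swept alternately, then the points at which the group changes have only critical limit points.

In (i) one cannot drop boundedness, even for convex $f$, nor assume quasiconvexity on $X$ alone. Convergence of the whole sequence is not to be expected, since it can fail for two blocks and a smooth convex function [4].

Lastly, we prove a complexity bound for functions that are quasiconvex on $\mathbb R^n$ and have a Lipschitz gradient. For convex functions, bounds that do not need blockwise strong convexity are given in [6]. We know of no earlier bound of this kind for pseudoconvex or quasiconvex functions.

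*Notation.* Let $M=\{1,\dots,m\}$. For $S\subseteq M$, we write $x_S$ for the blocks of $x$ indexed by $S$, $x_{-S}$ for the others, and

$$X_S=\prod_{i\in S}X_i,\qquad X(x,S)=\{y\in X:\ y_{-S}=x_{-S}\}.$$

A point $x\in X$ is *$i$-critical* if $\nabla_if(x)^T(y_i-x_i)\ge0$ for all $y_i\in X_i$. It is *critical* if it is $i$-critical for every $i$. Equivalently, it is a zero of

$$G_L(x)=L\big(x-P_X(x-\nabla f(x)/L)\big),$$

where $L>0$ and $P_X$ is the Euclidean projection onto $X$. A property of $f$ "in $x_j$" is understood to hold on $X_j$ for all feasible values of the other blocks. Blocks $j$ and $\ell$ *do not interact* if, on $X$, $\nabla_\ell f$ does not depend on $x_j$ and $\nabla_jf$ does not depend on $x_\ell$.

## 2. A property of quasiconvex functions

In this section we isolate the fact about quasiconvex functions on which the convergence proof rests.

A function $\varphi$ is *quasiconvex* on a convex set $C$ if $\varphi((1-\lambda)x+\lambda y)\le\max\{\varphi(x),\varphi(y)\}$ for all $x,y\in C$ and $\lambda\in(0,1)$. It is *strictly quasiconvex* if the inequality is strict whenever $x\neq y$. For a differentiable quasiconvex function and $u,y\in C$,

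$$\varphi(u)\le\varphi(y)\ \Longrightarrow\ \nabla\varphi(y)^T(u-y)\le0. \tag{3}$$

We say that $\varphi$ is *pseudoconvex at* $y\in C$ if $\nabla\varphi(y)^T(u-y)<0$ for all $u\in C$ with $\varphi(u)<\varphi(y)$. It is *pseudoconvex on* $C$ if this holds at every $y\in C$. Pseudoconvex functions are quasiconvex, and strictly pseudoconvex functions are strictly quasiconvex.

**Definition 2.1.** For $U\subseteq M$, *property $Q(U)$* holds if, for every $x\in X$, the function $y_U\mapsto f(y_U,x_{-U})$ is either quasiconvex on an open convex set containing $X_U$, or pseudoconvex on $X_U$.

Property $Q(U)$ implies $Q(U')$ for every $U'\subseteq U$.

Part (i) of the next proposition is classical (see [1]). The argument for (ii) is a segment version of Ivanov's theorem [7] that the gradient of a quasiconvex function vanishes either everywhere or nowhere on a solution set. We include the proofs.

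**Proposition 2.2.** *Let $C$ be convex. Let $\varphi$ be continuously differentiable, and either quasiconvex on an open convex set containing $C$ or pseudoconvex on $C$.*

(i) *If $y\in C$ and $\nabla\varphi(y)\ne0$, then $\varphi$ is pseudoconvex at $y$.*

(ii) *If $\varphi$ is constant on a segment $[x,y]\subseteq C$, and $v$ satisfies $x+v\in C$ and $\nabla\varphi(x)^Tv<0$, then $\nabla\varphi(y)^Tv<0$.*

*Proof.* For (i), only the quasiconvex case needs an argument. If $\varphi(u)<\varphi(y)$, then $\varphi(u+\epsilon\nabla\varphi(y))<\varphi(y)$ for small $\epsilon>0$. By (3),

$$\nabla\varphi(y)^T(u-y)\le-\epsilon\|\nabla\varphi(y)\|^2<0.$$

For (ii), we first show that $\varphi$ is pseudoconvex at $y$. Again only the quasiconvex case matters, and by (i) it suffices to exclude $\nabla\varphi(y)=0$. Suppose that $\nabla\varphi(y)=0$, and let $p=(1-\lambda)x+\lambda y$ with $\lambda\in(0,1)$. For every vector $d$ and small $\epsilon>0$,

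$$\varphi(p+\lambda\epsilon d)\le\max\{\varphi(x),\varphi(y+\epsilon d)\}=\varphi(p)+o(\epsilon).$$

Hence $\nabla\varphi(p)^Td\le0$ for all $d$, so that $\nabla\varphi(p)=0$. Letting $\lambda\to0$ gives $\nabla\varphi(x)=0$, which contradicts $\nabla\varphi(x)^Tv<0$.

Now, for small $\epsilon>0$, the point $x+\epsilon v$ lies in $C$ and has value below $\varphi(x)=\varphi(y)$. Therefore

$$\nabla\varphi(y)^T(x-y)+\epsilon\nabla\varphi(y)^Tv<0.$$

The first term vanishes because $\varphi$ is constant on $[x,y]$. ∎

## 3. Preliminary results

We state the method in a form that covers both the plain and the proximal iteration.

**GS Method**

**Data.** $z^0\in X$; numbers $\tau_1,\dots,\tau_m\ge0$; an ordering $i(0),i(1),\dots$ in which every element of $M$ occurs infinitely often.

**Step 0.** Set $t=0$.

**Step 1.** With $j=i(t)$, set $z^{t+1}_{-j}=z^t_{-j}$ and choose

$$z_j^{t+1}\in\arg\min_{y_j\in X_j}\Big\{f(y_j,z^t_{-j})+\frac{\tau_j}2\|y_j-z_j^t\|^2\Big\}. \tag{4}$$

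**Step 2.** Increase $t$ by one and return to Step 1. $\square$

Throughout, the subproblems (4) are assumed to have solutions, and any solution may be chosen. The ordering is *essentially cyclic with period $T$* if any $T$ consecutive steps update all the blocks. For the cyclic ordering, $x^k=z^{km}$.

Step $t$ leads from *time* $t$ to time $t+1$, and these two times are its *ends*. Time $t$ is *adjacent* to block $j$ if it is an end of a step that updates $j$. For two times $s$ and $t$, in either order, $I(s,t)$ denotes the set of blocks updated between them.

The values $f(z^t)$ do not increase. Hence, if $\{z^t\}$ has a limit point, they converge to a finite number $f^*$, and $f=f^*$ at every limit point.

The next two propositions are variants of Propositions 3.2 and 5.1 of [5]. As in [3, 12], we pass to the limit directly in the minimality inequality.

**Proposition 3.1.** *Let $t_k\to\infty$ be times adjacent to block $j$, and let $z^{t_k}\to w$. Then $w$ is $j$-critical. If $\tau_j=0$, then $w$ minimizes $f$ on $X(w,\{j\})$.*

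*Proof.* Let $s=s_k$ be a step that updates $j$ and has $t_k$ as an end. For every $y_j\in X_j$,

$$f(z^{s+1})+\frac{\tau_j}2\|z^{s+1}-z^s\|^2\le f(y_j,z^s_{-j})+\frac{\tau_j}2\|y_j-z^s_j\|^2. \tag{5}$$

If $\tau_j>0$, the choice $y_j=z_j^s$ shows that $z^{s_k+1}-z^{s_k}\to0$, so that $z^{s_k}\to w$. In every case $z^{s_k}_{-j}\to w_{-j}$. Thus (5) gives

$$f(w)\le f(y_j,w_{-j})+\frac{\tau_j}2\|y_j-w_j\|^2\qquad\text{for all }y_j\in X_j.$$

Equality holds at $y_j=w_j$, and both assertions follow. ∎

**Proposition 3.2.** *Let $t_k\to\infty$ and $t_k'$ be the two ends, in either order, of a step that updates $j$, and let $z^{t_k}\to w$. Then $z^{t'_k}\to w$ in each of the following cases:*

(a) *$\tau_j>0$, or $f$ is strictly quasiconvex in $x_j$;*

(b) *$\{z^t\}$ is bounded and $f$ has at most one minimizer in $x_j$.*

*Proof.* The case $\tau_j>0$ was settled in the preceding proof. So let $\tau_j=0$. Then $w$ minimizes $f$ on $X(w,\{j\})$, and in both cases it is the only minimizer.

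In case (b), every limit point of $\{z^{t_k'}\}$ lies in $X(w,\{j\})$ and has value $f^*$. It therefore equals $w$.

In case (a), suppose that $\|z^{t_k'}-z^{t_k}\|\ge\beta>0$ along a subsequence. Let $u^k$ be the point of $[z^{t_k},z^{t_k'}]$ at distance $\beta$ from $z^{t_k}$. Then $f(u^k)\le\max\{f(z^{t_k}),f(z^{t_k'})\}$. Any limit point $u$ of the bounded sequence $\{u^k\}$ thus satisfies $u\in X(w,\{j\})$, $u\neq w$ and $f(u)\le f^*$. This contradicts uniqueness. ∎

Transferring criticality across a single step by means of pseudoconvexity is the idea of [5, 12, 13]. The following proposition transfers it across arbitrarily many steps, under property $Q$ only. The proof uses induction on the blocks in their order of first appearance, so the number of steps plays no role.

**Proposition 3.3.** *Let $\{z^t\}$ be bounded, let $Q(U)$ hold, and let $\ell\in U$. Suppose that $t_k,s_k\to\infty$, that $I(t_k,s_k)\subseteq U\setminus\{\ell\}$, and that $z^{t_k}\to w$ and $z^{s_k}\to w'$. If $w$ is not $\ell$-critical, then neither is $w'$.*

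*Proof.* Move from time $t_k$ to time $s_k$, forwards or backwards as required. Passing to a subsequence, we may assume that the blocks are first met in an order $j_1,\dots,j_r$ that does not depend on $k$. Put $S_0=\emptyset$ and $S_h=\{j_1,\dots,j_h\}$.

For $1\le h\le r$, let $u_k^h$ be the time at which we are about to cross a step in block $j_h$ for the first time. Put $u_k^{r+1}=s_k$. These times tend to infinity, and $I(t_k,u_k^h)=S_{h-1}$. Along a further subsequence, $z^{u_k^h}\to q^h$ for each $h$, where

$$q^h\in X(w,S_{h-1}),\qquad f(q^h)=f(w),\qquad q^{r+1}=w'.$$

By Proposition 3.1, $q^h$ is $j_h$-critical for $h\le r$.

We apply Proposition 2.2 to $\varphi=f(\cdot,w_{-U})$ on $C=X_U$, identifying points of $X(w,U)$ with their $U$-components. Since $w$ is not $\ell$-critical, $\nabla\varphi(w)\ne0$. Hence $\varphi$ is pseudoconvex at $w$.

Let $1\le h\le r+1$, and suppose that

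$$w\text{ minimizes }f\text{ on }X(w,S_{h-1}). \tag{6}$$

This is trivial for $h=1$. On the segment $[w,q^h]$ we have $f\ge f(w)$ by (6), and $f\le f(w)$ by quasiconvexity. So $f$ is constant on it. For $j\in U\setminus S_{h-1}$ we have $q^h_j=w_j$, and therefore $w$ and $q^h$ have the same feasible directions in block $j$. Proposition 2.2(ii) now shows that

$$\text{if }j\in U\setminus S_{h-1}\text{ and }w\text{ is not }j\text{-critical, then }q^h\text{ is not }j\text{-critical.} \tag{7}$$

If $h\le r$, then (7) with $j=j_h$ shows that $w$ is $j_h$-critical. By (6), it is also $j$-critical for $j\in S_{h-1}$. Hence $\nabla f(w)^T(y-w)\ge0$ for all $y\in X(w,S_h)$. Pseudoconvexity at $w$ gives (6) with $h+1$ in place of $h$.

By induction, (6) and (7) hold for $h=r+1$. Taking $j=\ell$ in (7) completes the proof. ∎

## 4. A general convergence criterion

We now combine the preceding results. As in the two-block theorem of [5], we look from a given iterate in both directions of time. The direction, and the assumptions used, may now differ from one block to another.

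**Definition 4.1.** Let $s\neq t$ and $S=I(s,t)$. The steps between $s$ and $t$ form an *$\ell$-neutral stretch* if $\ell\notin S$ and one of the following holds:

(a) there is a single step, in a block $j$ such that $\tau_j>0$ or $f$ is strictly quasiconvex in $x_j$;

(b) there is a single step, in a block $j$ such that $f$ has at most one minimizer in $x_j$;

(c) block $\ell$ interacts with no block in $S$;

(d) property $Q(S\cup\{\ell\})$ holds.

Time $t$ is *linked to block $\ell$ by $N\ge0$ stretches* if there is an increasing or decreasing sequence of times $t=s^0,s^1,\dots,s^N$ such that consecutive terms bound $\ell$-neutral stretches and $s^N$ is adjacent to $\ell$.

Stretches of types (c) and (d) may have any length. Our main result is the following.

**Proposition 4.2.** *Let $\{z^t\}$ be generated by the* GS *method, and let $t_k\to\infty$. Suppose that there is a number $N$ such that each $t_k$ is linked to each block by at most $N$ stretches. Suppose also that either $\{z^t\}$ is bounded or all these stretches are of type* (a)*. Then every limit point of $\{z^{t_k}\}$ is a critical point of Problem* (1)*.*

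*Proof.* We may assume that $z^{t_k}\to w$. Suppose that $w$ is not $\ell$-critical for some $\ell$. Let $t_k=s_k^0,\dots,s_k^{N'}$ be the times that link $t_k$ to $\ell$. After passing to a subsequence, the number $N'\le N$, the type of each stretch and its set of blocks do not depend on $k$. Block $\ell$ is updated infinitely often, but never between $t_k$ and $s_k^h$. Hence $s_k^h\to\infty$ for each $h$.

We claim that, along a subsequence, each $\{z^{s_k^h}\}$ converges to a point $w^h$ that is not $\ell$-critical. This holds for $h=0$ with $w^0=w$. Assume it for $h-1$, and consider the $h$-th stretch.

If the stretch is of type (a) or (b), Proposition 3.2 gives the claim with $w^h=w^{h-1}$. Otherwise $\{z^t\}$ is bounded, and we can extract a limit $w^h$. For type (c), the points $w^h$ and $w^{h-1}$ have the same $\ell$-th block and the same partial gradient $\nabla_\ell f$, so the claim follows. For type (d), it follows from Proposition 3.3.

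Thus $w^{N'}$ is not $\ell$-critical. But the times $s_k^{N'}$ are adjacent to $\ell$, and this contradicts Proposition 3.1. ∎

If the level set $\{x\in X:f(x)\le f(z^0)\}$ is compact, then $\{z^t\}$ is bounded and limit points exist. If $f$ is pseudoconvex on $X$, the critical limit points are global minimizers.

## 5. Convergence under particular orderings and assumptions

Block $j\ne\ell$ is *neutral for $\ell$* if a single step in block $j$ is an $\ell$-neutral stretch. A time $t$ is *good* if, for each $\ell$, at least one of the following holds:

- all steps between $t$ and the next update of $\ell$ are in blocks neutral for $\ell$;
- block $\ell$ has already been updated, and all steps between its last update and $t$ are in blocks neutral for $\ell$.

**Proposition 5.1.** *Let the ordering be essentially cyclic and let $\{z^t\}$ be bounded. If $t_k\to\infty$ are good times, then every limit point of $\{z^{t_k}\}$ is critical. In particular, for the cyclic ordering, condition* (2) *implies that every limit point of $\{x^k\}$ is critical. Boundedness can be omitted if only neutrality of type* (a) *is used.*

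*Proof.* If the period is $T$, a good time is linked to each block by at most $T$ single steps, so Proposition 4.2 applies. For the cyclic ordering and $k\ge1$, the blocks updated between time $km$ and the next update of $\ell$ are $1,\dots,\ell-1$. Those updated since its last update are $\ell+1,\dots,m$. Thus $km$ is good exactly when (2) holds. ∎

Condition (2) is automatic for $\ell=1$ and $\ell=m$, which gives the two-block theorem. It also holds if each of the first $m-2$ blocks is strictly quasiconvex or has a proximal term. In these cases boundedness is not needed. The pseudoconvex case of [5] and Tseng's essentially cyclic case correspond to all pairs of blocks being neutral. Under either of Tseng's other two assumptions, the times that follow an update of block $m-1$ are good.

The next proposition places no bound on the delay between updates.

**Proposition 5.2.** *Let $\{z^t\}$ be a bounded sequence generated by the* GS *method with an arbitrary ordering.*

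(i) *If $Q(M)$ holds, then every limit point of $\{z^t\}$ is critical. Moreover, either all limit points are global minimizers, or $\nabla f$ vanishes at all of them.*

(ii) *If $Q(U)$ holds for every set $U$ of $m-1$ blocks, then $\{z^t\}$ has a critical limit point. For $m=2$ this assumption can be omitted.*

(iii) *Let $M$ be the disjoint union of nonempty groups $A$ and $B$, and let $Q(A)$ and $Q(B)$ hold. Suppose that the ordering consists of finite phases that alternate between the groups, and that each phase updates exactly the blocks of its group, each at least once. If $t_k$ is the time at which the $k$-th phase ends, then every limit point of $\{z^{t_k}\}$ is critical. No assumption is needed on a group consisting of one block.*

*Proof.* (i) The steps from any time to the next update of $\ell$, if there are any, form a stretch of type (d). So Proposition 4.2 applies with $N=1$. If a limit point $w$ has $\nabla f(w)\ne0$, then it is a global minimizer by Proposition 2.2(i). So are all the other limit points, since they have the same value.

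(ii) Let $t_k$ be the least integer such that the steps $k,\dots,t_k$ update all the blocks, and put $b=i(t_k)$. Then $t_k$ is adjacent to $b$. Each $\ell\ne b$ is updated in the steps $k,\dots,t_k-1$, whereas $b$ is not. The steps between the last such update of $\ell$ and time $t_k$ therefore involve neither $\ell$ nor $b$. If there are any, they form a stretch of type (d), by $Q(M\setminus\{b\})$. If $m=2$, there are none. Proposition 4.2 applies with $N=1$, and $\{z^{t_k}\}$ has a limit point by boundedness.

(iii) Time $t_k$ is linked to each block of the phase just ended by at most one backward stretch of type (d). It is linked to each block of the next phase by at most one forward stretch of type (d). If a group has one block, $t_k$ is adjacent to that block. ∎

As an illustration of (iii), consider $f(W,H)=\|V-WH\|_F^2$. Here $V\ne0$ is nonnegative, the inner dimension is at least two, and the entries of $W$ and $H$ lie in an interval $[0,c]$ with $c>0$. Take as blocks the columns of $W$, followed by the rows of $H$, with no proximal terms.

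No block has a unique minimizer for all values of the others, because the matching row or column may be zero. Also, $f$ is not pseudoconvex in a column and its matching row, as one sees at the origin. Thus the hypotheses of [5] and of [12, Theorem 4.1] fail. But $f$ is convex in $W$ and in $H$, so (iii) applies.

## 6. Counterexamples

In this section we show that Proposition 5.1 uses all the information contained in assumptions of the kinds considered.

By a *specification* we mean an ordering, numbers $\tau_i\ge0$, and a list of statements of the following forms:

- $f$ is strictly quasiconvex in $x_j$, or has at most one minimizer in $x_j$;
- blocks $j$ and $\ell$ do not interact;
- property $Q(U)$ holds.

The dimensions of the blocks are not prescribed. Relative to a specification, $j$ is neutral for $\ell$ if $\tau_j>0$, or if the list contains one of the following: a statement of the first form for $j$, a statement of the second form for $j$ and $\ell$, or $Q(U)$ with $U\supseteq\{j,\ell\}$. Good times are defined accordingly.

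**Proposition 6.1.** *For every specification there are a compact box $X$, a quadratic function $f$ satisfying the list, and a run of the* GS *method with the following property. Once every block has been updated,*

$$\|G_1(z^t)\|\ge1\qquad\text{at every time }t\text{ that is not good.} \tag{8}$$

*If the ordering is cyclic and all $\tau_i=0$, the same conclusion holds for some $f$ of class $C^2$ and a run in which every subproblem has a unique solution.*

*Proof.* Consider all triples $\sigma=(\ell,j,j')$ such that $j$ and $j'$ differ from $\ell$ and neither is neutral for $\ell$. The case $j=j'$ is allowed. For each triple, introduce three variables:

$$y_\sigma\in[-1,1]\text{ in block }\ell,\qquad a_\sigma\in[0,1]\text{ in block }j,\qquad b_\sigma\in[0,1]\text{ in block }j'.$$

Give each block $i$ one more variable $c_i\in[-1,1]$, and set

$$f=\sum_ic_i^2+\sum_\sigma\big(y_\sigma^2+y_\sigma(a_\sigma-b_\sigma)\big). \tag{9}$$

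We first check the list. A block with $\tau_i>0$, or with a statement of the first form, contains no variable $a_\sigma$ or $b_\sigma$. So $f$ is strongly convex in that block. The term of $\sigma$ couples only $\ell$ with $j$ and with $j'$, and these pairs are not listed as noninteracting. If $Q(U)$ is listed, then $U$ cannot contain both $\ell$ and one of $j,j'$. Hence each term of (9) is convex in $x_U$.

Start from $z^0=0$, and keep all $y_\sigma$ and $c_i$ equal to zero. Call the steps strictly between two consecutive updates of $\ell$ an *$\ell$-gap*. For each $\sigma$, consider every $\ell$-gap in which some $j$-step precedes some $j'$-step. In such a gap, replace $a_\sigma$ by $1-a_\sigma$ at the first $j$-step, and replace $b_\sigma$ by $1-b_\sigma$ at the last $j'$-step. Make no other changes.

Then $a_\sigma=b_\sigma$ at every update of $\ell$, so $y_\sigma=0$ is optimal there. Since $y_\sigma=0$, all values of $a_\sigma$ and $b_\sigma$ are optimal when their blocks are updated. Blocks with $\tau_i>0$ never move. We have therefore defined a run of the method.

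Suppose that $t$ is not good and that every block has been updated. Then $t$ lies in some $\ell$-gap containing a $j$-step before $t$ and a $j'$-step after $t$, where $\sigma=(\ell,j,j')$ is one of our triples. At time $t$ we have $y_\sigma=0$ and $\partial f/\partial y_\sigma=a_\sigma-b_\sigma=\pm1$. This proves (8).

Now let the ordering be cyclic and all $\tau_i=0$. Keep only the triples for which $j$ precedes $j'$ in an $\ell$-gap; these are the only ones used above. Choose a smooth function $\beta$ that is supported in $(3/4,5/4)$ and equals $1$ near $1$, and put

$$\theta(r)=\epsilon\sum_{k\ge0}(-1)^k8^{-k}\beta(2^kr).$$

The function $\theta$ is of class $C^2$, equals $(-1)^k\epsilon8^{-k}$ near $2^{-k}$, and satisfies $|\theta''|\le1/2$ for small $\epsilon>0$. For each $\sigma$, add a variable $r_\sigma\in[0,1]$ to block $\ell$ and a variable $s_\sigma\in[0,1]$ to block $j$. Add to (9) the terms

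$$(r_\sigma-s_\sigma)^2+s_\sigma^2+\theta(r_\sigma)(a_\sigma+b_\sigma).$$

For $a_\sigma,b_\sigma\in[0,1]$, their second derivative in $r_\sigma$ is at least $1$. They are convex in $(a_\sigma,b_\sigma,s_\sigma)$, and they couple no new pair of blocks. So the list is still satisfied.

The variables of different triples evolve independently, and we drop the index $\sigma$. Let $e_k=1$ for even $k$ and $e_k=0$ for odd $k$. Suppose that, just after an update of $\ell$,

$$y=0,\qquad r=s=2^{-k},\qquad a=b=e_k. \tag{10}$$

The coefficient of both $a$ and $b$ is then $\theta(2^{-k})$, which has sign $(-1)^k$. So the $j$-step has the unique solution $s=2^{-k-1}$, $a=e_{k+1}$, and the $j'$-step has the unique solution $b=e_{k+1}$. The next $\ell$-step is strongly convex in $(y,r)$. Since $a=b$ and $\theta'(2^{-k-1})=0$, it gives $y=0$ and $r=2^{-k-1}$. Thus (10) holds with $k+1$ in place of $k$.

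For each triple, impose (10) with $k=0$ just after the update of $\ell$ in a fictitious sweep preceding the start. Let $z^0$ be the state at the end of that sweep, with all $c_i=0$. Between the $j$-step and the $j'$-step we again have $y=0$ and $|a-b|=1$, and (8) follows. ∎

Since $G_1$ is continuous and $X$ is compact, Propositions 5.1 and 6.1 give a complete classification.

**Proposition 6.2.** *Fix a specification with an essentially cyclic ordering, and consider all bounded runs on all problems that satisfy it.*

(i) *Given $t_k\to\infty$, all limit points of $\{z^{t_k}\}$ are critical in every such run if and only if all but finitely many $t_k$ are good.*

(ii) *Every such run has a critical limit point if and only if infinitely many times are good.* ∎

Part (ii) identifies exactly the specifications under which a failure of Powell's type can occur.

Two further examples concern the hypotheses of Proposition 5.2(i). Both use the cyclic ordering with $m=3$ and no proximal terms.

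*Quasiconvexity on $X$ alone does not suffice.* Let

$$f(x)=-x_2\big(1-(x_1-x_3)^2\big),\qquad X=[0,1]^3.$$

On $X$, the function $\sqrt{-f}$ is the geometric mean of two nonnegative concave functions, so $f$ is quasiconvex on $X$. The periodic sequence

$$(0,0,0),\ (1,0,0),\ (1,0,0),\ (1,0,1),\ (0,0,1),\ (0,0,1),\ (0,0,0),\ \dots$$

is a run, because $f$ vanishes identically along each line searched. At every $x^k$ we have $x_2=0$ and $\partial f/\partial x_2=-1$. So no limit point of $\{x^k\}$ is critical.

*Boundedness cannot be dropped, even for convex $f$.* Let $x_i=(a_i,b_i)\in\mathbb R^2$ for $i=1,3$, let $x_2\in[0,1]$, and put

$$f(x)=x_2+\sum_{i\in\{1,3\}}\big(\max\{0,(b_i-x_2)^2-a_i\}\big)^2.$$

This function is convex and continuously differentiable, and it attains the minimum value $0$.

If the current value of $x_2$ is $s$, then block $i\in\{1,3\}$ has, among others, the following minimizers:

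- the *rest* value $e=(1,0)$, for which its term vanishes for all $x_2\in[0,1]$;
- the *active* value $(\kappa^2,s+\kappa)$ with $\kappa>0$, for which its term vanishes at $x_2=s$ and is at least $4\kappa^2\delta^2$ at $x_2=s-\delta$, $\delta\geq0$.

If one of these blocks is at rest and the other is active for the current $s$, the update of $x_2$ therefore lies in $[s-1/(4\kappa^2),s]$.

Start from $(e,1,e)$. For $q=0,1,\dots$, choose active values with $\kappa=2^q$ for both blocks in one sweep, and rest values for both in the next. At every update of $x_2$, one block is at rest and the other is active for the current value. The total decrease of $x_2$ is thus at most $\sum_q2/4^{q+1}=2/3$. Hence $x^{2q}\to(e,\bar s,e)$ with $\bar s\ge1/3$. This point is not a minimizer, and so it is not critical.

## 7. A complexity bound for quasiconvex functions

If the gradient is Lipschitz continuous, we can obtain a quantitative result with no boundedness assumption. For convex functions, the decrease in a step controls the change of the gradient, a fact used in [6]. For quasiconvex functions we show that it controls the change in the direction of the gradient, and that this is enough.

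**Proposition 7.1.** *Let $f$ be quasiconvex on $\mathbb R^n$, let $\nabla f$ be Lipschitz continuous on $\mathbb R^n$ with constant $L>0$, and let all $\tau_i=0$. Suppose that every block is updated between times $a$ and $a+T$, and let $t$ minimize $\|\nabla f(z^t)\|$ over $a\le t\le a+T$. Then*

$$\|G_L(z^t)\|^2\le10LT\big(f(z^a)-f(z^{a+T})\big). \tag{11}$$

*Consequently, if the ordering is essentially cyclic with period $T$ and $f\ge f_{\rm low}$ on $X$, then for all $K\ge1$,*

$$\min_{0\le t\le KT}\|G_L(z^t)\|^2\le\frac{10LT\,(f(z^0)-f_{\rm low})}{K}. \tag{12}$$

*Proof.* Write $g^s=\nabla f(z^s)$, $\delta_s=f(z^s)-f(z^{s+1})$ and $\mu=\|g^t\|$. If $\mu=0$, then (11) is trivial. Otherwise, for $a\le s\le a+T$, put $n^s=g^s/\|g^s\|$ and $\gamma^s=\mu n^s$. Note that $\gamma^t=g^t$.

We first show that

$$\|\gamma^{s+1}-\gamma^s\|^2\le8L\delta_s,\qquad a\le s<a+T. \tag{13}$$

If $\|g^s\|^2\le2L\delta_s$, the left side is at most $4\mu^2\le4\|g^s\|^2$, and (13) holds. Otherwise, set

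$$\rho=\sqrt{\|g^s\|^2-2L\delta_s},\qquad u=z^s-\frac{g^s}{L}+\frac{\rho}{L}\,n^{s+1}.$$

The Lipschitz condition gives

$$f(u)\le f(z^s)-\frac{\|g^s\|^2}{2L}+\frac L2\Big\|u-z^s+\frac{g^s}L\Big\|^2=f(z^{s+1}).$$

By (3), $(n^{s+1})^T(u-z^{s+1})\le0$. The optimality condition for step $s$ gives $(n^{s+1})^T(z^s-z^{s+1})\ge0$. Subtracting, we obtain $(n^{s+1})^Tg^s\ge\rho$. Hence $c=(n^{s+1})^Tn^s$ satisfies $c\ge\rho/\|g^s\|>0$, and

$$\|n^{s+1}-n^s\|^2=2(1-c)\le2(1-c^2)\le\frac{4L\delta_s}{\|g^s\|^2}.$$

Since $\mu\le\|g^s\|$, inequality (13) follows.

For $v\in\mathbb R^{n_i}$, define

$$r_i(v)=L\,\|z_i^t-P_{X_i}(z_i^t-v/L)\|.$$

Then $\|G_L(z^t)\|^2=\sum_ir_i(g_i^t)^2$. The function $r_i$ is Lipschitz continuous with constant $1$. It also satisfies $r_i(\lambda v)\le r_i(v)$ for $0<\lambda\le1$, by the standard monotonicity of the projected gradient step in its stepsize [2, Theorem 10.9].

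For each block $i$ we choose a step $s_i$ and one of its ends $p_i$ as follows.

- If block $i$ is updated between times $a$ and $t$, let $s_i$ be the last such step and put $p_i=s_i+1$. Then $z^{p_i}$ is $i$-critical and $z_i^{p_i}=z_i^t$. Hence $r_i(\gamma_i^{p_i})=0$.
- Otherwise, let $s_i$ be the first update of block $i$ after time $t$ and put $p_i=s_i$. Again $z_i^{p_i}=z_i^t$. A projected gradient step in block $i$ from $z^{p_i}$, with stepsize $1/L$, lowers $f$ by at least $r_i(g_i^{p_i})^2/(2L)$. Exact minimization does at least as well. Hence $r_i(\gamma_i^{p_i})\le r_i(g_i^{p_i})\le\sqrt{2L\delta_{s_i}}$.

In both cases $|p_i-t|\le T-1$, and

$$r_i(g_i^t)\le\sqrt{2L\delta_{s_i}}+\sum_{s=\min\{p_i,t\}}^{\max\{p_i,t\}-1}\|\gamma_i^{s+1}-\gamma_i^s\|.$$

The right side has at most $T$ terms. By the Cauchy-Schwarz inequality,

$$r_i(g_i^t)^2\le T\Big(2L\delta_{s_i}+\sum_{s=a}^{a+T-1}\|\gamma_i^{s+1}-\gamma_i^s\|^2\Big).$$

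The steps $s_i$ are distinct. Summing over $i$ and using (13), we obtain (11). Adding (11) for $a=0,T,\dots,(K-1)T$ gives (12). ∎

For the cyclic method $T=m$. Thus a partial update with $\|G_L\|\le\varepsilon$ is produced within $\lceil10Lm(f(z^0)-f_{\rm low})/\varepsilon^2\rceil$ sweeps. The bound involves neither the size of the level set nor any modulus of convexity. It applies in particular to functions that are pseudoconvex on $\mathbb R^n$.

## 8. Concluding remarks

The two-block, strictly convex, pseudoconvex and proximal theorems for the GS method rest on a single mechanism. In the limit, a block is critical at both ends of its own update, and neutral steps carry this property forwards and backwards in time. For essentially cyclic orderings, Proposition 6.2 shows that assumptions of the kinds considered here guarantee criticality only through this mechanism.

The necessity statement concerns classes of problems, and an individual problem may behave well at times that are not good. For orderings with unbounded delays, we have not shown that the condition of Proposition 4.2 is necessary. The estimate of Section 7 concerns one partial update in each sweep, not necessarily $x^k$, and we do not claim that it is optimal. The nondifferentiable objectives of [11, 12] and the nonconvex feasible sets of [9] are not covered.
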